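# Globally Convergent Discretization Algorithms for Semi-Infinite Optimization, with Joint Bounds on Gradient and Function Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A design specification that must hold over a range of times, frequencies or operating conditions is usually enforced on a progressively refined mesh. Panier and Tits showed that such a scheme can use gradients at only a few mesh points and still accumulate only at Kuhn-Tucker points. They gave no bound on its cost, and noted that it may need many function values. This paper presents a class of algorithms with the same convergence property under the same assumptions, and bounds both costs under further assumptions. These are that the index set is $[0,1]^m$, the gradients are bounded and Lipschitz in the design variables, the objective is bounded below, a uniform constraint qualification holds, and the constraint gradient and the constraint have Hölder smoothness $s$ and $2s$ in the index. An $\epsilon$-Kuhn-Tucker point is then found with $O(\epsilon^{-2-2m/(m+2s)})$ gradients, whatever the number of design variables. If $s\le1$ and $m>2s$, the same run uses $O(\epsilon^{-2-m/s})$ function values. A factor $\log^3(1/\epsilon)$ is lost when $m=2s\le 2$. Among deterministic methods with a dimension-independent evaluation budget, the first order is optimal for gradients and the second for all evaluations together.

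**Key words.** Semi-infinite optimization, adaptive discretization, evaluation complexity, cutting planes

## 1. Introduction

Many requirements in engineering design bound a response over a whole range of some parameter. They lead to problems of the form

$$(P)\qquad \text{minimize } f(x)\quad\text{s.t.}\quad \phi(x,\omega)\le0\ \ \forall\,\omega\in\Omega,$$

with $x\in\mathbb R^n$ and $\Omega$ compact. A method that replaces $\Omega$ by a mesh pays for values of $\phi$ and for gradients of $\phi$. Gradients are usually the more expensive.

Polak and Mayne [2] use the gradients at all nearly active mesh points. Gonzaga, Polak and Trahan [3] keep those at the local maximizers. Panier and Tits [1] showed that this can fail on a coarse mesh, and repaired it by remembering gradients from earlier iterates and rejected trial points. Their Theorem 4.7 states that the resulting algorithms generate an infinite sequence whose accumulation points are Kuhn-Tucker points. It gives no rate, and their closing section warns that constraints omitted from the direction computation may cause many function evaluations. Later work includes SQP methods with small working sets [4], estimates of the discretization error [5], and asymptotic results for nonsmooth data [6].

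Evaluation bounds are known in related settings. If $\phi$ is strongly concave in $\omega$, or satisfies a Polyak-Łojasiewicz condition, the best case in [7] is $O(\epsilon^{-3})$ iterations. If it is merely concave, the best case in [8] is $O(\epsilon^{-6}\log(1/\epsilon))$ gradients. These methods need no mesh. Without concavity, one can treat $\max_\omega\phi(\cdot,\omega)$ as a weakly convex function. This takes about $\epsilon^{-4}$ subgradients [9,10], an order that is optimal for general weakly convex functions [11], and each subgradient needs a pass over the mesh. Alternatively, one can linearize every mesh constraint at each of $O(\epsilon^{-2})$ iterations, as in [12]. With the smoothness described in the abstract, this amounts to $O(\epsilon^{-2-m/s})$ gradients.

In this paper we recover the theorem of [1], for a different class of algorithms and any compact $\Omega\subset\mathbb R^m$, and add evaluation bounds. On the Hölder class $\mathcal P(m,s,K)$ of Section 2, the gradient exponent is $2+2m/(m+2s)$. This is smaller than both $4$ and $2+m/s$, and is optimal for deterministic methods with dimension-independent budgets. When $s\le1$ and $m>2s$, the saving costs nothing in the order of the number of function values. The table gives three instances. The case $s=1/2$ requires only that $\phi$ be Lipschitz in $\omega$.

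| Case | Gradients (optimal order) | Values in the same run | Lower bound on all evaluations |
|---|---|---|---|
| $m=1,\ s=1/2$ | $\epsilon^{-3}$ | $\epsilon^{-4}\log^3(1/\epsilon)$ | $\epsilon^{-4}$ |
| $m=2,\ s=1/2$ | $\epsilon^{-10/3}$ | $\epsilon^{-6}$ | $\epsilon^{-6}$ |
| $m=1,\ s=1$ | $\epsilon^{-8/3}$ | $\epsilon^{-10/3}$ | $\epsilon^{-3}$ |

Several ingredients are borrowed. The two-phase framework and the use of rejected trial points come from [1,3]. Our trial points are centers of inscribed ellipsoids, as in [13], chosen by the relative entropy criterion of Gaussian margin machines [14]. The log-determinant that bounds their number is a form of the information gain of [15]. Gladin [16] gives a cutting-plane method whose cost adapts to the directions discovered, and Siegel and Xu [17] obtain related entropy rates for greedy approximation. The multiscale updating of function values adapts ideas of [18,19]. The lower bounds use the hidden chains of [20] and the resisting oracles for finite sums of [21,22].

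Section 2 states the assumptions and gives two examples that yield the lower bounds. Section 3 presents the algorithms, leaving open the procedure that tests a trial point. Section 4 proves convergence and bounds the number of gradients. Section 5 gives two testing procedures and bounds the number of function values. Section 6 discusses the limits of the results.

## 2. Preliminaries

Let $\psi(x)=\max_{\omega\in\Omega}\phi(x,\omega)$ and $\psi^+=\max\{0,\psi\}$. The first two assumptions are those of [1], except that $\Omega$ need not be an interval.

**Assumption 1.** $\Omega\subset\mathbb R^m$ is compact, $f$ is continuously differentiable, and $\phi$ and $\nabla_x\phi$ are continuous.

**Assumption 2.** If $\psi(x)\ge0$, then $0\notin\operatorname{co}\{\nabla_x\phi(x,\omega)\mid\phi(x,\omega)=\psi(x)\}$.

We call $x$ an *$\epsilon$-Kuhn-Tucker point* if, for finitely many $\omega_i\in\Omega$ and $\lambda_i\ge0$,

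$$\psi(x)\le\epsilon^2,\qquad\Big\|\nabla f(x)+\sum_i\lambda_i\nabla_x\phi(x,\omega_i)\Big\|\le\epsilon,\qquad\sum_i\lambda_i|\phi(x,\omega_i)|\le\epsilon^2.$$

For $\epsilon=0$ this is a Kuhn-Tucker point. The next assumption is used only for evaluation bounds. It involves the starting point $X_0$ and a constant $K\ge1$, and it remains true when $K$ is increased. All measures below are finitely supported probability measures.

**Assumption 3.**

(i) The gradients of $f$ and of every $\phi(\cdot,\omega)$ are $K$-Lipschitz and have norm at most $K$.

(ii) $f(X_0)-\inf f\le K$ and $\psi(X_0)\le K$.

(iii) For all $x$ and $\mu$, if $\int(\psi^+(x)-\phi(x,\omega))\,d\mu\le1/K$, then $\|\int\nabla_x\phi(x,\omega)\,d\mu\|\ge1/K$.

Part (iii) is a uniform version of Assumption 2, and implies it.

Equip $[0,1]^m$ with the maximum norm. Write $\sigma>0$ as $d+\nu$, with $d$ an integer and $0<\nu\le1$. For a scalar or vector function $v$ on the cube, $[v]_\sigma\le K$ means that its partial derivatives of orders $1,\dots,d$ are bounded by $K$, and those of order $d$ are $\nu$-Hölder with constant $K$. The class $\mathcal P(m,s,K)$ consists of the problems, in any dimension $n$, that have $\Omega=[0,1]^m$ and satisfy Assumptions 1 and 3 and

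$$[\nabla_x\phi(x,\cdot)]_s\le K,\qquad[\phi(x,\cdot)]_{2s}\le K\qquad\forall\,x.\tag{2.1}$$

For $s\le1/2$ the second condition implies the first with constant $3K$. Indeed, $D=\phi(\cdot,\omega)-\phi(\cdot,\omega')$ has a $2K$-Lipschitz gradient, so $\|\nabla D\|^2\le4K(D-\inf D)\le8K^2\|\omega-\omega'\|^{2s}$.

Throughout, we set

$$\alpha=\frac{2m}{m+2s},\qquad\epsilon_k=2^{-k}.$$

The letter $C$ denotes constants that depend only on $K$ and, for Hölder classes, on $m$ and $s$.

The algorithms use finite meshes $\Omega_k\subset\Omega$ that *grow dense*, meaning that $\max_{\omega\in\Omega}\operatorname{dist}(\omega,\Omega_k)\to0$. Let $\psi_k(x)=\max_{\omega\in\Omega_k}\phi(x,\omega)$ and $\psi_k^+=\max\{0,\psi_k\}$. For evaluation bounds we require

$$\psi(x)-\psi_k(x)\le K\epsilon_k^2\qquad\forall\,x,\ k.\tag{2.2}$$

On $\mathcal P(m,s,K)$ we use the *standard meshes*, the uniform grids with $\lceil2^{k/\min\{s,1\}}\rceil$ subintervals per side. They satisfy (2.2) with $m^2K$ in place of $K$. This is immediate if $2s\le1$. Otherwise, as in [5], round a maximizer of $\phi(x,\cdot)$ to the grid. Only its interior coordinates change, and the corresponding partial derivatives vanish at the maximizer, so the mean value theorem gives the estimate.

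Let $\mathcal G(x)=\{\nabla f(x)\}\cup\{\nabla_x\phi(x,\omega)\mid\omega\in\Omega\}$. The number of gradients needed will be governed by

$$\Gamma(x,\epsilon)=\sup_{\mu\text{ on }\mathcal G(x)}\log\det\Big(I+\epsilon^{-2}\int gg^T\,d\mu(g)\Big),\qquad\Gamma(\epsilon)=\sup_x\Gamma(x,\epsilon).$$

This quantity is nonincreasing in $\epsilon$. Since $\log(1+bt)\le b\log(1+t)$ for $b\ge1$ and $t\ge0$,

$$\Gamma(x,\epsilon/\sqrt b)\le b\,\Gamma(x,\epsilon)\qquad(b\ge1).\tag{2.3}$$

If the elements of $\mathcal G(x)$ have norm at most $K$, then

$$\Gamma(x,\epsilon)\le\min\{K^2/\epsilon^2,\ n\log(1+K^2/\epsilon^2)\}.\tag{2.4}$$

In particular $\Gamma(x,\epsilon)$ is finite under Assumption 1.

**Lemma 2.1.** On $\mathcal P(m,s,K)$, $\Gamma(\epsilon)\le C\epsilon^{-\alpha}$.

**Proof.** Divide the cube into $M^m$ equal subcubes and replace $\nabla_x\phi(x,\cdot)$ on each by its Taylor polynomial. The vector coefficients, together with $\nabla f(x)$, span a space of dimension at most $CM^m$, and the error is at most $CM^{-s}$. Hence, for every $N\ge1$, the set $\mathcal G(x)$ lies within $CN^{-s/m}$ of a subspace of dimension at most $N$.

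The eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ of $\int gg^Td\mu$ therefore satisfy $\sum_{i>N}\sigma_i\le CN^{-2s/m}$. Taking $N=\lfloor i/2\rfloor$ for $i\ge2$, and using $\sigma_1\le K^2$, gives $\sigma_i\le Ci^{-2/\alpha}$. Since $2/\alpha>1$,

$$\sum_i\log(1+\epsilon^{-2}\sigma_i)\le\int_0^\infty\log(1+C\epsilon^{-2}t^{-2/\alpha})\,dt\le C\epsilon^{-\alpha}.\qquad\square$$

We now construct two examples that limit what any deterministic method can achieve. They share the following parts.

Let $Z=\{0\}\cup[3,\infty)$ and $p(t)=-\int_0^t\min\{1,\operatorname{dist}(t',Z)\}\,dt'$. Then $p\ge-2$, $p'\le0$ and $p(0)=p'(0)=0$. Fix a smooth function $\vartheta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$. For $\xi\in\mathbb R^T$, $1\le j\le T$ and $a\in\{0,2\}$, put

$$F(\xi)=\sum_{j=1}^Tp(\xi_j),\qquad B_j=\{\xi\mid\xi_j=0,\ \xi_l\ge3\ \forall\,l<j\},\qquad\chi_j(\xi)=(a-\xi_j)\,\vartheta\big(\operatorname{dist}(\xi,B_j)^2\big).$$

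The convex sets $B_j$ are at mutual distance at least $3$, so the supports of the $\chi_j$ are at mutual distance at least $1$. Each $\chi_j$ depends only on $\xi_1,\dots,\xi_j$ and satisfies $|\chi_j|\le3$. Its gradient is bounded and Lipschitz, with an absolute constant $c_0\ge3$. Set

$$\eta=1/(4c_0),\qquad\kappa=16\epsilon/\eta,\qquad T=\lfloor\kappa^{-2}\rfloor.$$

Divide $[0,1]^m$ into $N=M^m$ equal subcubes. Let $\beta_i$ be rescaled copies of one smooth bump with values in $[0,1]$, supported inside the $i$th subcube and equal to $1$ at its center.

The variable is $x=(y,z,t)$, and $X_0=0$. We write $\xi=U^Ty/\kappa$, where $U$ has $T$ orthonormal columns. The objective depends only on $t$, with $f(0)=0$ and $f'(t)=\min\{1,\max\{0,t+5\}\}$. Given sets $A_j\subset\{1,\dots,N\}$, the constraint is

$$\phi(x,\omega)=\kappa^2F(\xi)+\eta\kappa^2\sum_{j=1}^T\chi_j(\xi)\sum_{i\in A_j}\beta_i(\omega)+R(z,\omega)-t.\tag{2.5}$$

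**Problem 1.** Take $a=0$, $|A_j|\ge N/2$, $z\in\mathbb R^N$, $\rho=8\kappa\sqrt N$, and

$$R(z,\omega)=\Pi(z)+\rho^2\sum_{i=1}^N\big(\beta_i(\omega)-1/N\big)\,\zeta(z_i/\rho).$$

Here $\Pi(0)=\zeta(0)=0$, $\nabla\Pi(z)=z/\max\{1,\|z\|\}$, and $\zeta'(t)=\min\{1,\max\{0,4-|t|\}\}$. $\square$

**Problem 2.** Take $a=2$, $|A_j|=1$, $\rho=\kappa$ and $R=0$, and omit $z$. $\square$

In both problems $\phi=\phi_0(x)+\sum_i\beta_i(\omega)\phi_i(x)$, with $|\phi_i|\le5\rho^2$ and $\|\nabla\phi_i\|\le2\rho$ for $i\ge1$. Hence (2.1) holds with constant $1$ if $\rho M^s\le c_1$, for a suitable $c_1=c_1(m,s)\le1/4$. We take the largest such $M$. For small $\epsilon$, the number $N$ is then of order $\epsilon^{-\alpha}$ in Problem 1 and of order $\epsilon^{-m/s}$ in Problem 2.

Since $\kappa\sqrt T\le1$ and $\kappa\le\rho\le1/4$, the gradients have norm at most $3$ and are $2$-Lipschitz. Moreover $\inf f=-9/2$, $\psi(0)\le1$ and $\partial\phi/\partial t=-1$. Both problems therefore belong to $\mathcal P(m,s,5)$.

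**Proposition 2.2.** Let $K\ge5$. There is $c=c(m,s)>0$ such that the following holds for all small $\epsilon$. Suppose a deterministic method returns an $\epsilon$-Kuhn-Tucker point of every problem in $\mathcal P(m,s,K)$ after at most $Q$ evaluations of values or gradients of $f$ or of functions $\phi(\cdot,\omega)$. Here $Q$ may be arbitrarily large but does not depend on $n$. Then:

(a) on some problem it evaluates at least $c\,\epsilon^{-2-\alpha}$ gradients, and this remains true if a value query at $x$ returns the whole function $\phi(x,\cdot)$;

(b) $Q\ge c\,\epsilon^{-2-m/s}$.

**Proof.** We first show that neither problem has an $\epsilon$-Kuhn-Tucker point with $\xi_T=0$. Suppose $x$ is one. Averaging (2.5) over the centers of the subcubes gives $\psi(x)\ge-3-t$. Thus $t\ge-4$ and $f'(t)=1$, so the multipliers sum to at least $1/2$. Normalize them to a measure $\mu$. The $y$ and $z$ components of $\int\nabla_x\phi\,d\mu$ then have norm at most $2\epsilon$, and

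$$\psi(x)-\int\phi(x,\omega)\,d\mu\le3\epsilon^2.\tag{2.6}$$

Put $w_i=\int\beta_i\,d\mu$ and $W_j=\sum_{i\in A_j}w_i\le1$. The $y$ component gives

$$\Big\|\nabla F(\xi)+\eta\sum_jW_j\nabla\chi_j(\xi)\Big\|\le\eta/8.\tag{2.7}$$

At most one $\nabla\chi_j(\xi)$ is nonzero, so $\|\nabla F(\xi)\|<1/2$. By the definition of $p$, the distance from $\xi$ to $Z^T$ is less than $1/2$. The nearest point of $Z^T$ has last coordinate zero, so it lies in some $B_j$. Near $\xi$ we then have $\chi_j=a-\xi_j$, and the other $\chi_l$ vanish. The $j$th coordinate in (2.7) is $p'(\xi_j)-\eta W_j$, and $p'\le0$. Hence $W_j\le1/8$.

In Problem 2, the left side of (2.6) equals $(1-W_j)\eta\kappa^2(2-\xi_j)\ge\eta\kappa^2>3\epsilon^2$, a contradiction.

In Problem 1, put $v_i=w_i-1/N$, so that $\|v\|\le\sqrt2$. The $z$ component gives $\min\{1,\|z\|\}\le\sqrt2\rho+2\epsilon\le3\rho<1$. Thus $\nabla\Pi(z)=z$ and $\zeta(z_i/\rho)=z_i/\rho$, and that component becomes $\|z+\rho v\|\le2\epsilon$. Bounding $\psi(x)$ in (2.6) from below by the average over the centers, we obtain

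$$\rho\|v\|\,(\rho\|v\|-2\epsilon)\le-\rho\langle v,z\rangle\le3\epsilon^2+\eta\kappa^2/2\le\kappa^2/2.$$

Therefore $\rho\|v\|\le\kappa$ and $\|v\|_1\le1/8$. It follows that $W_j\ge3/8$, again a contradiction.

We now choose $U$ and the sets $A_j$ while the method runs, with $y\in\mathbb R^{Q+T+1}$. For (a), use Problem 1, count only gradients of $\phi$, and end a round after every $\lfloor N/2\rfloor$ counted queries. For (b), use Problem 2, count all queries of $\phi$, and end a round after every $N-1$ of them.

In round $j$, answer from (2.5), keeping only the terms $p(\xi_l)$ and $\chi_l$ with $l<j$. At the end of the round, choose $A_j$ of the required size among the indices whose bumps vanish at all counted queries of that round. Choose the $j$th column of $U$ orthogonal to the earlier columns and to the $y$ parts of all points queried so far. If the method stops early, treat its output as a queried point and close the remaining rounds in the same way.

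These answers agree with the completed problem. A query in round $j$ has $\xi_l=0$ for $l\ge j$, so those terms $p(\xi_l)$ vanish with their derivatives. For $l>j$, the function $\chi_l$ vanishes nearby, because $\xi_{l-1}=0$. The coefficient of $\chi_j$ vanishes at counted queries. At the uncounted value queries of (a), $\chi_j$ itself is zero.

If the method stops before completing $T$ rounds, its output has $\xi_T=0$, which is impossible. It therefore makes at least $T\lfloor N/2\rfloor$ counted queries in (a) and $T(N-1)$ in (b). $\square$

The restriction on $Q$ is natural, since with $n$ extra values a gradient can be approximated by finite differences.

## 3. A Class of Algorithms

Fix a mesh index $k$, a current point $x$ and a radius $r>0$. Let $\mathcal I=\Omega_k$ if $\psi_k(x)>0$ (Phase 1). Otherwise (Phase 2), let $\mathcal I=\Omega_k\cup\{\mathrm f\}$, where $\mathrm f$ labels the objective. Define

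$$h_\omega(y)=\phi(y,\omega)-\psi_k^+(x),\qquad h_{\mathrm f}(y)=f(y)-f(x),$$

and, for $j\in\mathcal I$,

$$g_j=\nabla h_j(x),\qquad b_j=-h_j(x)/r\ge0,\qquad\ell_j(u)=\langle g_j,u\rangle-b_j.$$

The algorithm keeps a set $J\subset\mathcal I$ of indices whose gradients have been evaluated at $x$. For nonempty $J$, stationarity is measured by

$$\theta(J)=\min\Big\{\Big\|\sum_{j\in J}\lambda_jg_j\Big\|+\sum_{j\in J}\lambda_jb_j\ \Big|\ \lambda_j\ge0,\ \sum_{j\in J}\lambda_j=1\Big\}.$$

Trial points come from the following problem in $u\in\mathbb R^n$ and a positive definite matrix $S$:

$$(C_\tau(J))\qquad\begin{cases}\text{minimize } E_\tau(u,S)=\tau\|u\|^2+\operatorname{tr}S-\log\det S-n\\ \text{s.t. }\ \ell_j(u)+\tau^{-1/2}\sqrt{g_j^TSg_j}\le-3\epsilon_k\quad\forall\,j\in J.\end{cases}$$

In the variables $(u,S^{1/2})$ this is a convex program with a strictly convex objective and compact sublevel sets. It has a unique solution whenever it is feasible. We write $V_\tau(J)$ for its value and call the optimal $u$ its *center*. Note that $E_\tau(u,S)\ge\tau\|u\|^2$, and that $J=\emptyset$ gives center $0$ and value $0$.

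**Algorithm B.**

*Parameters.* Meshes $\Omega_k$ that grow dense; numbers $1\le\tau_0\le\tau_1\le\cdots$.

*Data.* $X_0\in\mathbb R^n$.

*Step 0. Initialization.* Set $k=0$, $x=X_0$ and $L=1$.

*Step 1. Start of a search.* Obtain $f(x)$ and the values of $\phi(x,\cdot)$ on $\Omega_k$. Set $r=\epsilon_k/L$, $J=\emptyset$ and $\tau=\tau_k$.

*Step 2. Optimality test.* If $J\ne\emptyset$ and $\theta(J)\le4\epsilon_k$, go to Step 6.

*Step 3. Trial point.* While $V_\tau(J)>4\tau$, double $\tau$. Let $u$ be the center of $C_\tau(J)$.

*Step 4. Sweep.* Submit $u$ to the sweep described below. If it is rejected, go to Step 5. If it is accepted, replace $x$ by $x+ru$; then go to Step 6 if $\|x-X_0\|>4^k$, and to Step 1 otherwise.

*Step 5. Null step.* Evaluate $g_j$ for the index $j$ returned by the sweep. If $\ell_j(u)\ge-3\epsilon_k$, add $j$ to $J$ and go to Step 2. Otherwise, double $L$ and go to Step 1.

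*Step 6. Refinement.* Set $X_{k+1}=x$, increase $k$ by one, and go to Step 1. $\square$

**Sweep model.** The sweep may be any finite procedure that evaluates only function values and satisfies the following condition.

**Condition S.** Either $u$ is accepted, in which case $h_j(x+ru)\le-\epsilon_kr$ for all $j\in\mathcal I$, or $u$ is rejected and an index $j\in\mathcal I$ with $h_j(x+ru)>-2\epsilon_kr$ is returned. $\square$

A *search* runs from Step 1 to the next visit to Step 1 or Step 6. A *trial* is one execution of Step 4, and costs at most one gradient. *Level $k$* is the part of the run that uses $\Omega_k$.

Every trial point has $\|u\|\le2$. An accepted step lowers $\psi_k$ by at least $\epsilon_kr$ in Phase 1. In Phase 2 it lowers $f$ by that amount and keeps $\psi_k\le0$.

As in [1], a rejected point supplies a constraint that the next direction must respect. The difference lies in the choice of that direction. The constraints of $C_\tau(J)$ place an ellipsoid inside the set of directions that still appear acceptable, and the new constraint cuts off its center. The gap between the two thresholds in Condition S allows the sweep to work with estimated values.

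## 4. Convergence Analysis

Assumption 1 and Condition S are in force throughout this section. The first lemma shows that each null step raises $V_\tau$ by a fixed amount, and that $V_\tau$ controls the movement of the center.

**Lemma 4.1.** Let $J\subset J'$, and let $(u,S)$ and $(u',S')$ solve $C_\tau(J)$ and $C_\tau(J')$, with values $V$ and $V'$. Then

$$V'-V\ge\frac\tau3\|u-u'\|^2.\tag{4.1}$$

If some $i\in J'$ has $g_i\ne0$ and $\ell_i(u)\ge-3\epsilon_k$, then also $V'-V\ge1/8$.

**Proof.** Write $S=HH^T$ and $S'=HD^2H^T$ with $D$ positive diagonal, and set $G=HDH^T$. Then $2G\preceq S+S'$ and $(\det G)^2=\det S\det S'$. Define

$$\bar u=\frac{u+u'}2,\qquad\delta=\frac{\sqrt\tau}2(u-u'),\qquad\bar S=\frac18(S+S')+\frac34G+\frac13\delta\delta^T.$$

For a vector $g$, put $p=\sqrt{g^TSg}$, $p'=\sqrt{g^TS'g}$ and $\xi=\langle g,\delta\rangle$. By Cauchy-Schwarz, $g^TGg\le pp'$.

We claim that $(\bar u,\bar S)$ is feasible for $C_\tau(J)$. Take $g=g_j$ with $j\in J$, and put $\sigma=\sqrt\tau(-3\epsilon_k-\ell_j(\bar u))$ and $e=(p-p')/2$. Feasibility of the two solutions gives

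$$\sigma\ge\max\{p+\xi,\ p'-\xi\}=\frac{p+p'}2+|e+\xi|.$$

Since $e^2/2+(e+\xi)^2\ge\xi^2/3$, we obtain

$$\sigma^2\ge\frac{(p+p')^2}4-\frac{e^2}2+\frac{\xi^2}3=\frac{p^2+p'^2}8+\frac34pp'+\frac{\xi^2}3\ge g^T\bar Sg,$$

which proves the claim.

Next, we have

$$\tau\|\bar u\|^2=\frac\tau2(\|u\|^2+\|u'\|^2)-\|\delta\|^2,\qquad\operatorname{tr}\bar S\le\frac12\operatorname{tr}(S+S')+\frac13\|\delta\|^2.$$

The inequality $V\le E_\tau(\bar u,\bar S)$ therefore yields

$$V'-V\ge\frac43\|\delta\|^2+2\log\frac{\det\bar S}{\det G}.$$

As $\bar S\succeq G$, this proves (4.1).

For the last assertion take $g=g_i$. From $\ell_i(u)\ge-3\epsilon_k\ge\ell_i(u')+p'/\sqrt\tau$ we get $\xi\ge p'/2$. All eigenvalues of $G^{-1}\bar S$ are at least $1$, so their product is at least the largest of them. Hence

$$\frac{\det\bar S}{\det G}\ge\frac{g^T\bar Sg}{g^TGg}\ge\frac34+\frac{p^2/8+5p'^2/24}{pp'}\ge\frac34+2\sqrt{\frac5{192}}>\exp(1/16).\qquad\square$$

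**Proposition 4.2.** Step 3 is well defined. During a search at $x$ on level $k$, we have $\tau\le\bar\tau=\max\{\tau_k,44\,\Gamma(x,\epsilon_k)\}$, and at most $66\bar\tau$ trials are made.

**Proof.** Suppose Step 3 is reached with $J\ne\emptyset$, so that $\theta(J)>4\epsilon_k$. By the minimax theorem, $\min_{\|u\|\le1}\max_{j\in J}\ell_j(u)=-\theta(J)$. Let $u^*$ attain this minimum, and let

$$S^*=\Big(I+\frac1{\tau\epsilon_k^2}\sum_{j\in J}g_jg_j^T\Big)^{-1}.$$

Then $g_j^TS^*g_j\le\tau\epsilon_k^2$ for $j\in J$, so $(u^*,S^*)$ is feasible. Since $S^*\preceq I$,

$$V_\tau(J)\le\tau-\log\det S^*.\tag{4.2}$$

An index added in Step 5 with $g_j=0$ has $b_j\le3\epsilon_k$, and ends the search at Step 2. Thus Lemma 4.1 applies to any two consecutive trials with the same $\tau$, and $V_\tau$ rises by at least $1/8$ between them. At every trial $0\le V_\tau\le4\tau$, so at most $32\tau+1\le33\tau$ trials use a given value of $\tau$. Summing over the values used so far, the number of trials, and hence $|J|$, never exceeds $66\tau$.

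By (4.2) and (2.3), $V_\tau(J)\le\tau+66\,\Gamma(x,\epsilon_k)$. Therefore $\tau$ is doubled only when $\tau<22\,\Gamma(x,\epsilon_k)$. $\square$

**Proposition 4.3.** Algorithm B constructs an infinite sequence $\{X_k\}$.

**Proof.** By induction, every search on level $k$ starts within distance $4^k$ of $X_0$. Every point $x+ru$ on that level, and $X_{k+1}$ as well, lies within $4^k+2\le4^{k+1}$. On this ball the gradients are uniformly continuous, uniformly in $\omega$.

The number $L$ is doubled only if

$$h_j(x+ru)-h_j(x)-r\langle g_j,u\rangle>\epsilon_kr.\tag{4.3}$$

This is impossible once $r$ is small enough, so $r$ takes finitely many values on level $k$. Each accepted step then lowers $\psi_k$ or $f$ by a fixed amount, and Phase 2 never returns to Phase 1 within the level. Both functions are bounded on the ball, so the level has finitely many searches. Each is finite by Proposition 4.2. $\square$

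If level $k$ ends at Step 2, then at $x=X_{k+1}$ there are nonnegative weights $\lambda_{\mathrm f},\lambda_\omega$ with sum $1$ such that

$$\Big\|\lambda_{\mathrm f}\nabla f(x)+\sum_\omega\lambda_\omega\nabla_x\phi(x,\omega)\Big\|\le4\epsilon_k,\qquad\sum_\omega\lambda_\omega\big(\psi_k^+(x)-\phi(x,\omega)\big)\le4\epsilon_k^2,\tag{4.4}$$

and $\lambda_{\mathrm f}=0$ if $\psi_k(x)>0$.

**Proposition 4.4.** Under Assumption 2, every accumulation point of $\{X_k\}$ is a Kuhn-Tucker point for $P$.

**Proof.** Let $X_{k+1}\to X^*$ along a subsequence. A level that ends at Step 4 has $\|X_{k+1}-X_0\|>4^k$, so (4.4) eventually holds on the subsequence. By Carathéodory's theorem in $\mathbb R^{n+1}$, we may take at most $n+2$ of the $\lambda_\omega$ to be nonzero. Passing to a further subsequence, the weights and indices converge to some $\lambda_{\mathrm f}^*,\lambda_i^*,\omega_i^*$.

Because the meshes grow dense, $\psi_k(X_{k+1})\to\psi(X^*)$. Thus

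$$\lambda_{\mathrm f}^*\nabla f(X^*)+\sum_i\lambda_i^*\nabla_x\phi(X^*,\omega_i^*)=0,$$

and $\phi(X^*,\omega_i^*)=\psi^+(X^*)$ whenever $\lambda_i^*>0$.

If $\lambda_{\mathrm f}^*=0$, these relations contradict Assumption 2. Hence $\lambda_{\mathrm f}^*>0$, so $\psi_k(X_{k+1})\le0$ eventually and $\psi(X^*)\le0$. Dividing by $\lambda_{\mathrm f}^*$ completes the proof. $\square$

**Lemma 4.5.** Suppose Assumption 3 and (2.2) hold. Then each level $k$ contains at most $C4^k$ searches. Moreover, there is $k^*$, depending only on $K$, such that $X_{k+1}$ is a $16K^2\epsilon_k$-Kuhn-Tucker point for all $k\ge k^*$.

**Proof.** First let $\epsilon_k<1/(16K)$ and suppose (4.4) holds. If $\lambda_{\mathrm f}\le1/(4K^2)$, normalizing the $\lambda_\omega$ gives a measure $\mu$ with

$$\Big\|\int\nabla_x\phi\,d\mu\Big\|\le8\epsilon_k+\frac1{2K}<\frac1K,\qquad\int(\psi^+-\phi)\,d\mu\le(8+K)\epsilon_k^2\le\frac1K.$$

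This contradicts Assumption 3(iii). Hence $\lambda_{\mathrm f}>1/(4K^2)$, and in particular $\psi_k(x)\le0$. Dividing (4.4) by $\lambda_{\mathrm f}$ and using (2.2) shows that $X_{k+1}$ is a $16K^2\epsilon_k$-Kuhn-Tucker point. It remains to count the searches and to exclude an exit at Step 4 for large $k$.

The left side of (4.3) is at most $2Kr^2$. Thus $L<4K$ always, and $L$ is doubled at most $\log_2(4K)$ times in all. An accepted step has length at most $2r$ and achieves a decrease of at least $\epsilon_kr\ge\epsilon_k^2/(4K)$.

Put $v_k=\psi_k^+(X_k)$. By (2.2),

$$v_{k+1}\le\psi_k^+(X_{k+1})+K\epsilon_k^2\le v_k+K\epsilon_k^2,$$

so $v_k\le3K$. Phase 1 of level $k$ has at most $1+4Kv_k4^k$ accepted steps, of total length at most $2v_k2^k+2\epsilon_k$.

Since $\|X_k-X_0\|\le4^{k-1}+2$, for all $k$ beyond a threshold depending only on $K$ the level cannot end at Step 4 during Phase 1. By the first paragraph, it cannot end at Step 2 during Phase 1 either. For such $k$ we have $\psi_k^+(X_{k+1})=0$, and so $v_{k+1}\le4K\epsilon_{k+1}^2$.

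The Phase 1 steps of all levels together therefore have length at most $C$, and they raise $f$ by at most $C$. By Assumption 3(ii), the total decrease of $f$ in Phase 2 is at most $C$. Thus level $k$ has at most $C4^k$ accepted steps, of total length at most $C2^k$. This bounds the number of searches. Finally, $4^{k-1}+2+C2^k\le4^k$ for large $k$, so these levels end at Step 2. $\square$

The following theorem collects these results. Part (a) is the conclusion of Theorem 4.7 of [1].

**Theorem 4.6.** Suppose Assumptions 1 and 2 and Condition S hold.

(a) Algorithm B generates an infinite sequence $\{X_k\}$, and all its accumulation points are Kuhn-Tucker points for $P$.

(b) Suppose also that Assumption 3 and (2.2) hold. For each $\epsilon\in(0,1]$ there is an index $k$, determined by $K$ and $\epsilon$, such that $\epsilon_k\ge\epsilon/C$ and $X_{k+1}$ is an $\epsilon$-Kuhn-Tucker point. Levels $0,\dots,k$ use at most $C\epsilon^{-2}$ searches and at most

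$$C\epsilon^{-2}\big(\tau_k+\Gamma(\epsilon)\big)$$

trials and gradient evaluations. The constant $C$ depends only on $K$.

**Proof.** Part (a) is Propositions 4.3 and 4.4. For (b), take the least $k\ge k^*$ with $16K^2\epsilon_k\le\epsilon$. Sum the bounds of Lemma 4.5 and Proposition 4.2 over the levels, and apply (2.3). $\square$

## 5. Two Sweep Procedures

**Sweep SW1 (full).** Evaluate $h_j(x+ru)$ for all $j\in\mathcal I$. Accept $u$ if every value is at most $-\epsilon_kr$. Otherwise return an index with the largest value. $\square$

This procedure clearly satisfies Condition S and needs no problem constants. Its drawback is that every null step pays for the whole mesh.

The second procedure avoids most of that cost. The difference between the values of $\phi$ at two nearby points varies slowly with $\omega$, so a coarse grid resolves it. By (4.1), large moves of the trial point are rare.

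**Sweep SW2 (multilevel).** Let $\Omega=[0,1]^m$. The parameters are $K\ge1$ and $s\in(0,1]$, and we take $\tau_k=\epsilon_k^{-\alpha}$. Put $\delta_i=2^{1-i}$, and let $D$ be the least integer with $K\delta_D\le\epsilon_k/4$. For $1\le i\le D$ define

$$\gamma_i=\begin{cases}\dfrac1{4D}&\text{if }m=2s,\\[2mm]\dfrac1{16(1+|i-i_0|)^2}&\text{otherwise,}\end{cases}$$

where $i_0=0$ if $m>2s$ and $i_0=\lceil\log_4\tau_k\rceil$ if $m<2s$. In every case $\sum_i\gamma_i\le1/4$.

Grid $i$ is the uniform grid with

$$q_i=\big\lceil\big(K\delta_{i-1}/(\gamma_i\epsilon_k)\big)^{1/s}\big\rceil$$

subintervals per side. Let $\pi_i\omega$ be a point of this grid nearest to $\omega$.

The procedure stores anchors $a_0,\dots,a_D$, all set to $0$ at the start of a search. It also stores the values on grid $i$ of

$$\Delta_i(\omega)=\phi(x+ra_i,\omega)-\phi(x+ra_{i-1},\omega).$$

A trial point $u$ is processed as follows.

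1. If $\|u-a_i\|>\delta_i$ for some $i\ge1$, take the least such $i$, set $a_i=\dots=a_D=u$, and evaluate $\Delta_i$ on grid $i$. The later differences are now zero. Call this a *reset of order $i$*.
2. Form the estimates $\hat h_\omega=h_\omega(x)+\sum_{i=1}^D\Delta_i(\pi_i\omega)$ for $\omega\in\Omega_k$. If $\mathrm f\in\mathcal I$, set $\hat h_{\mathrm f}=h_{\mathrm f}(x+ru)$.
3. Choose $j$ with the largest estimate and evaluate $h_j(x+ru)$. If this exceeds $-2\epsilon_kr$, reject $u$ and return $j$. Otherwise run SW1. $\square$

**Proposition 5.1.** SW2 satisfies Condition S on every problem with $\Omega=[0,1]^m$, whatever its parameters. On $\mathcal P(m,s,K)$ with $s\le1$ and the standard meshes, the number of function values used by one search on level $k$, including Step 1, is at most

$$\begin{cases}C\epsilon_k^{-m/s}&\text{if }m>2s,\\ C\epsilon_k^{-m/s}(k+1)^3&\text{if }m=2s,\\ C\epsilon_k^{-2\alpha}&\text{if }m<2s.\end{cases}$$

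**Proof.** The first assertion holds because every answer is checked against exact values.

Now let the problem belong to $\mathcal P(m,s,K)$. Since $\|u\|\le2=\delta_0$, and a reset uses the least offending index, after item 1 we always have

$$\|a_i-a_{i-1}\|\le\delta_{i-1}\quad(1\le i\le D),\qquad\|u-a_D\|\le\delta_D.$$

Integrating the gradient from $x+ra_{i-1}$ to $x+ra_i$ and using (2.1) gives

$$|\Delta_i(\omega)-\Delta_i(\pi_i\omega)|\le r\delta_{i-1}Kq_i^{-s}\le\gamma_i\epsilon_kr.$$

The differences telescope, and the remaining displacement $r(u-a_D)$ changes $\phi$ by at most $Kr\delta_D\le\epsilon_kr/4$. Hence

$$|\hat h_j-h_j(x+ru)|\le\epsilon_kr/2\qquad\forall\,j\in\mathcal I.$$

If item 3 calls SW1, the largest estimate is thus at most $-\frac32\epsilon_kr$. All true values are then at most $-\epsilon_kr$, and $u$ is accepted. Consequently a search evaluates $\phi$ on the whole of $\Omega_k$ at most twice, at a cost of $C\epsilon_k^{-m/s}$.

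By Lemma 2.1 and Proposition 4.2, a search has at most $C\tau_k$ trials and uses at most $C$ different values of $\tau$. Items 2 and 3 otherwise cost two values per trial, and $\tau_k\le\epsilon_k^{-m/s}$. It remains to count the resets.

At a reset of order $i$, the old anchor $a_i$ is an earlier trial point; initially it is the first trial point, $0$. Associate with the reset the stretch of trials from that point to the current one. For fixed $i$ these stretches do not overlap, so at most $C$ of them contain a change of $\tau$. Over any other stretch, $V_\tau$ rises by more than $\tau\delta_i^2/3$, by (4.1). While $\tau$ is fixed, $V_\tau$ is nondecreasing and stays in $[0,4\tau]$ at the trials. There are therefore at most $C4^i$ resets of order $i$. There are also at most $C\tau_k$, since a trial causes at most one reset.

By the choice of $D$, we have $K\delta_{i-1}/(\gamma_i\epsilon_k)>1$ for $i\le D$. A reset of order $i$ thus costs $2(q_i+1)^m\le C(2^{-i}/(\gamma_i\epsilon_k))^{m/s}$ values. The total is at most

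$$C\epsilon_k^{-m/s}\sum_{i=1}^D\min\{4^i,\tau_k\}\,2^{-im/s}\gamma_i^{-m/s}.$$

If $m>2s$, the sum is bounded. If $m=2s$, it is at most $16D^3$, and $D\le C(k+1)$. If $m<2s$, its terms decay geometrically on both sides of $i_0$, up to polynomial factors, so it is at most $C\tau_k^{1-m/(2s)}$. In that case $\epsilon_k^{-m/s}=\tau_k^{1+m/(2s)}$ gives the bound $C\tau_k^2$. $\square$

**Theorem 5.2.** Apply Algorithm B with the standard meshes to a problem in $\mathcal P(m,s,K)$, and let $\epsilon\in(0,1/2]$.

(a) For every $s>0$, with SW1 and $\tau_k=1$, an $\epsilon$-Kuhn-Tucker point is obtained with at most $C\epsilon^{-2-\alpha}$ gradient evaluations.

(b) If $s\le1$, then with SW2 an $\epsilon$-Kuhn-Tucker point is obtained with at most $C\epsilon^{-2-\alpha}$ gradient evaluations and, in the same run, a number of function values that is at most

$$\begin{cases}C\epsilon^{-2-m/s}&\text{if }m>2s,\\ C\epsilon^{-2-m/s}\log^3(1/\epsilon)&\text{if }m=2s,\\ C\epsilon^{-2-2\alpha}&\text{if }m<2s.\end{cases}$$

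The constants do not depend on $n$. For $K\ge5$, among the deterministic methods of Proposition 2.2, the order of the gradient count is optimal for all $m$ and $s$. If moreover $s\le1$ and $m>2s$, the run in (b) also has the optimal order for the total number of evaluations.

**Proof.** Apply Theorem 4.6(b), with $m^2K$ in place of $K$, together with Lemma 2.1. For the function values, multiply the bound $C\epsilon^{-2}$ on the number of searches by the bound of Proposition 5.1. The optimality assertions follow from Proposition 2.2 and the inequality $\alpha<m/s$. $\square$

## 6. Discussion

The analysis gives a quantitative answer to the concern about function evaluations raised at the end of [1]. On $\mathcal P(m,s,K)$ with $s\le1$ and $m>2s$, all the null steps of a search together cost no more function values than a bounded number of passes over the mesh. Because SW2 checks its answers, wrong values of its parameters $K$ and $s$ do not affect global convergence.

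With SW1 and $\tau_k=1$, the algorithm adapts to the gradients without being told their regularity, provided that Assumption 3 and (2.2) hold. By (2.4), it never uses more than $C\min\{\epsilon^{-4},\,n\epsilon^{-2}\log(2/\epsilon)\}$ gradients.

Some questions are left unresolved. The bound on function values exceeds the lower bound by a logarithmic factor when $m=2s\le2$, and by a power of $\epsilon$ when $m=1$ and $1/2<s\le1$. For $s>1$, only the gradient count is shown to be optimal. The lower bounds concern deterministic methods in large dimension that evaluate one constraint gradient at a time. They do not cover randomized methods, or adjoint computations that return a weighted sum of many gradients at once. No bound is claimed for the original algorithm of [1].

Finally, we have counted evaluations and not arithmetic. Problem $C_\tau(J)$ is heavier than the quadratic program of [1], although by symmetry it reduces to the span of the stored gradients. The method is therefore aimed at problems in which simulation dominates the cost.
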